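# The Σ-envelope theorem without determinants or interpolation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Cook, Li & Chiaromonte (2007) showed that repeatedly multiplying a seed matrix by a positive definite covariance matrix $\Sigma$ generates subspaces that grow strictly until they reach the $\Sigma$-envelope of the central subspace. The central subspace is assumed nonzero, and the seed must span its image under $\Sigma$. The number of steps is at most the number of eigenspaces not orthogonal to the central subspace. We derive the whole theorem from one column operation, which removes the eigenspaces one at a time and also shows that growth cannot resume after a pause. No determinant, Kronecker product or interpolating polynomial is needed.

*Some key words:* Central subspace; Deflation; Krylov subspace; $\Sigma$-envelope.

## 1. INTRODUCTION

Sufficient dimension reduction for the regression of a response $Y$ on $X\in\mathbb R^p$ targets the central subspace $S_{Y|X}$. When it exists, this is the smallest subspace such that $Y$ is independent of $X$ given the projection of $X$ on to it. Many estimators of $S_{Y|X}$ invert a sample version of $\Sigma=\operatorname{var}(X)$, which is singular when there are fewer observations than predictors. Cook, Li & Chiaromonte (2007) replaced the inverse by powers of $\Sigma$. The basis of their method is their Theorem 1, which identifies the subspace that these powers generate and bounds the number of powers required.

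For a seed with one column, the result belongs to the theory of partial least squares (Helland, 1990), and the permanence of a pause in growth appears in Cook & Li (2002). Cook, Helland & Su (2013) developed the link between envelopes and partial least squares. In numerical analysis the subspaces are called block Krylov spaces, and the index at which they stop growing is the block grade (Gutknecht & Schmelzer, 2009). The proof of Cook et al. (2007) uses a Vandermonde determinant. A shorter standard route uses the classical representation of spectral projections as interpolating polynomials in the matrix; see Higham (2008, Ch. 1) or Bossoney & Troyanov (2026) for that representation.

We give a proof that needs neither tool. The recursion that generates the subspaces is unchanged when $\Sigma$ is replaced by $\Sigma-\lambda I$, and taking $\lambda$ to be an eigenvalue reduces the problem to the same problem with one eigenspace fewer. The ingredients are old. Shift invariance of Krylov spaces is standard (Parlett, 1980, Ch. 12). Removing one eigenvalue by a shift is the textbook way to prove that eigenvectors with distinct eigenvalues are independent (Axler, 2015, Ch. 5), and also to evaluate the Vandermonde determinant. Our contribution is to apply that step directly to the iterated seed, so that one identity yields every assertion of the theorem. The three proofs are compared in §3.

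Throughout, $\operatorname{span}(A_1,\ldots,A_m)$ is the subspace spanned by all the columns of the matrices $A_1,\ldots,A_m$, each of which has $p$ rows. The image of a subspace $S$ under a matrix $A$ is written $AS$, the $p\times p$ identity matrix is $I$, and $\subset$ is reserved for proper inclusion.

## 2. POPULATION-LEVEL RESULTS

### 2.1. Seed matrices

Let $\Sigma$ be symmetric and positive definite, and let $S_{Y|X}\ne\{0\}$. As in Cook et al. (2007), the seed is a matrix $\nu$ satisfying the coverage condition $\operatorname{span}(\nu)=\Sigma S_{Y|X}$, and its iterates are collected in

$$
R_u=(\nu,\Sigma\nu,\ldots,\Sigma^{u-1}\nu),\qquad u=1,2,\ldots. \tag{1}
$$

The spaces $\operatorname{span}(R_u)$ are nested by construction. No statistical property of $S_{Y|X}$ will be used, so it may be any nonzero subspace of $\mathbb R^p$.

### 2.2. Σ-envelopes

Let $\lambda_1,\ldots,\lambda_q$ be the distinct eigenvalues of $\Sigma$, and let $P_1,\ldots,P_q$ be the orthogonal projections on to the corresponding eigenspaces. Label them so that the eigenspaces not orthogonal to $S_{Y|X}$ are the first $k$. The $\Sigma$-envelope of $S_{Y|X}$ is

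$$
\mathcal M_{Y|X}=P_1S_{Y|X}\oplus\cdots\oplus P_kS_{Y|X}.
$$

Put $\nu_j=P_j\nu$. Since $\operatorname{span}(\nu_j)=P_j\Sigma S_{Y|X}=\lambda_jP_jS_{Y|X}=P_jS_{Y|X}$, we have

$$
\nu=\nu_1+\cdots+\nu_k,\qquad \Sigma\nu_j=\lambda_j\nu_j, \tag{2}
$$

and $\mathcal M_{Y|X}=\operatorname{span}(\nu_1,\ldots,\nu_k)$.

**THEOREM 1** (Cook et al., 2007). *Let $\Sigma$ be positive definite, let $\operatorname{span}(\nu)=\Sigma S_{Y|X}\neq\{0\}$, and let $k$ be the number of eigenspaces of $\Sigma$ not orthogonal to $S_{Y|X}$. Then, for some integer $\tilde u$ with $1\le\tilde u\le k$,*

$$
\operatorname{span}(R_1)\subset\cdots\subset\operatorname{span}(R_{\tilde u})=\mathcal M_{Y|X},
$$

*and $\operatorname{span}(R_u)=\mathcal M_{Y|X}$ for every $u\ge\tilde u$.*

The proof is in the Appendix. Its mechanism can be seen already when $k=2$:

$$
\operatorname{span}(\nu,\Sigma\nu)=\operatorname{span}\{\nu,(\Sigma-\lambda_2I)\nu\}=\operatorname{span}(\nu_1+\nu_2,\ \nu_1)=\operatorname{span}(\nu_1,\nu_2).
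$$

The shift deletes the last component of the seed. Once the other components have been obtained, subtracting them from the seed recovers the deleted one.

### 2.3. Capturing $S_{Y|X}$

The columns of $\beta=\Sigma^{-1}\nu$ span $S_{Y|X}$. Cook et al. (2007) approximate $\beta$ by $B_u$, its columnwise orthogonal projection on to $\operatorname{span}(R_u)$ in the inner product $a^{\mathrm T}\Sigma b$. The following consequence of Theorem 1 says when the approximation is exact. It is the finite termination property of block conjugate gradients (O'Leary, 1980; Gutknecht & Schmelzer, 2009), stated in the present notation.

**COROLLARY 1.** *Under the assumptions of Theorem 1, the following are equivalent for each $u\ge1$:* (i) $u\ge\tilde u$; (ii) $S_{Y|X}\subseteq\operatorname{span}(R_u)$; (iii) $B_{u+1}=B_u$.

Thus the first index $u^*$ at which the central subspace is captured, for which Cook et al. (2007) give the bound $u^*\le\tilde u$, equals $\tilde u$. In the population it is detected by a single vanishing increment $B_{u+1}-B_u$.

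## 3. DISCUSSION

The proof of Cook et al. (2007) has two independent parts. The first factorizes $R_u$ through the Kronecker product of a Vandermonde matrix and an identity matrix, invokes the Vandermonde determinant, and distinguishes $u<k$, $u=k$ and $u>k$. The second is an induction with matrix coefficients, which shows that a pause in growth is permanent.

The shortest earlier argument known to us is by interpolation, and it establishes three separate facts. First, the envelope contains the columns of $\nu$ and is invariant under $\Sigma$, so it contains every $\operatorname{span}(R_u)$. Secondly, the Lagrange polynomials $L_j$ for the nodes $\lambda_1,\ldots,\lambda_k$ have degree $k-1$ and satisfy $L_j(\Sigma)\nu=\nu_j$, which gives the reverse inclusion for $u\ge k$. Thirdly, the recursion $R_{u+1}=(\nu,\Sigma R_u)$ makes a pause permanent.

The proof below keeps only the recursion, and allows a shift in it. A one-line inductive step then replaces the first two facts. It gives equality with the envelope directly, with no invariance argument and no auxiliary polynomials. Compared with the original proof, this saves both length and machinery. Compared with interpolation, which is also brief, the saving is in the number of ingredients rather than the number of lines.

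Positive definiteness serves only to express the envelope in terms of the seed, since the argument itself uses nothing beyond (2) and the distinctness of the $\lambda_j$. The same argument therefore applies to any symmetric matrix, including a singular sample covariance matrix, and to any nonzero starting matrix $\nu$. In that case $k$ counts the nonzero components $P_j\nu$, including any component in the null space, and the terminal subspace is their span.

## APPENDIX

### *Proofs*

*Proof of Theorem 1.* Let $\lambda$ be any real number. Working from right to left in $R_{u+1}$, subtract from each block after the first $\lambda$ times the preceding block. Column operations preserve the span, so

$$
\operatorname{span}(R_{u+1})=\operatorname{span}\{\nu,\ (\Sigma-\lambda I)R_u\}. \tag{A1}
$$

We show by induction on $k$ that $\operatorname{span}(R_u)=\operatorname{span}(\nu_1,\ldots,\nu_k)$ for all $u\ge k$, for every matrix $\nu$ of the form (2) with distinct $\lambda_j$. If $k=1$, every block of $R_u$ is a multiple of the first block $\nu_1$. If $u\ge k\ge2$, then $(\Sigma-\lambda_kI)R_{u-1}$ is the matrix (1), with $u-1$ blocks, generated by

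$$
(\Sigma-\lambda_kI)\nu=\sum_{j<k}(\lambda_j-\lambda_k)\nu_j .
$$

The $k-1$ coefficients are nonzero, so (A1) and the induction hypothesis give

$$
\operatorname{span}(R_u)=\operatorname{span}(\nu,\nu_1,\ldots,\nu_{k-1})=\operatorname{span}(\nu_1,\ldots,\nu_k).
$$

Hence, for the seed in the theorem, $\operatorname{span}(R_u)=\mathcal M_{Y|X}$ whenever $u\ge k$. The first index $\tilde u$ with $\operatorname{span}(R_{\tilde u+1})=\operatorname{span}(R_{\tilde u})$ is therefore at most $k$, and the nested spaces increase strictly up to that index. By (A1) each space determines the next by the same rule, so the sequence is constant from $\tilde u$ onwards, with value $\mathcal M_{Y|X}$. □

*Proof of Corollary 1.* Statement (i) implies (ii) because $S_{Y|X}\subseteq\mathcal M_{Y|X}$, and (ii) implies (iii) because then $B_u=B_{u+1}=\beta$.

Suppose that (iii) holds, and put $E=\nu-\Sigma B_u=\Sigma(\beta-B_{u+1})$. The first expression shows that the columns of $E$ lie in $\operatorname{span}(R_{u+1})$, and the second shows that $R_{u+1}^{\mathrm T}E=0$. Hence $E=0$, so the columns of $\nu=\Sigma B_u$ lie in $\operatorname{span}(\Sigma R_u)$. The remaining blocks of $R_u$ are blocks of $\Sigma R_u$. Therefore $\operatorname{span}(R_u)\subseteq\operatorname{span}(\Sigma R_u)$, and the two spaces are equal because they have the same dimension. It follows that $\operatorname{span}(R_{u+1})=\operatorname{span}(\nu,\Sigma R_u)=\operatorname{span}(R_u)$, and Theorem 1 gives (i). □
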